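# ON THE RATE OF HENRICI-TYPE EXTRAPOLATION AT GENERIC DEGENERATE MINIMA OF ANALYTIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the Hessian at a minimizer has a kernel of dimension $k\ge1$, the gradient method may converge only like a power of $1/n$. We consider analytic functions whose reduced leading form is positive and Morse on the unit sphere. This condition is generic, and it holds at every strict minimizer when $k=1$. We extend Henrici's transformation so that, from exact iterates and gradients up to index $n$, it gives the minimizer with error at most $\exp(-cn^{k/(2k-1)})$. This is proved for every convergent run with a stable fixed step. It is also proved for the optimal step, provided that the steps are bounded and nonresonant and the positive eigenvalues of the Hessian are simple. For the fixed step and every $k$, no transformation improves the exponent $k/(2k-1)$ in the worst case.

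*2020 Mathematics Subject Classification*: 65B05, 65K05, 41A25.

*Key words and phrases*: Henrici's transformation, gradient method, degenerate minimum, logarithmic convergence.

**1. Introduction.** Extrapolation methods estimate the limit of a sequence from terms that have already been computed; see [9] for a survey. Rhanizar [16] adapted Henrici's transformation [8] to minimization. Here we ask how much extrapolation can achieve when the minimum is degenerate.

We write $\langle\ ,\ \rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $|\cdot|$ for the maximum norm, and $\mathbb D_R$ for the complex polydisc $|w|<R$. The letters $c,C$ denote positive constants which may depend on the function and the run, but not on $n$.

Let $x^*$ be a local minimizer of $f:\mathbb R^p\to\mathbb R$. The gradient method is

$$x_{n+1}=x_n-\lambda_ng_n,\qquad g_n=\nabla f(x_n).\tag{1.1}$$

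The step is *fixed* if $\lambda_n=\lambda>0$, and *optimal* if $\lambda_n$ minimizes $f(x_n-\lambda g_n)$ over $\lambda\ge0$. We assume that no $g_n$ vanishes. The transformation of [16] can be written

$$h_n'=\sum_{j=n}^{n+p}c_jx_j,\qquad\text{where}\quad\sum c_j=1,\quad\sum c_jg_j=0.\tag{1.2}$$

It accelerates the optimal step method when $f$ is strongly convex and $p$ consecutive normalized gradients are uniformly independent [16, Theorem 2.1]. In that case, however, $(x_n)$ already converges geometrically. With a singular Hessian the convergence can be logarithmic, meaning that the ratio of consecutive errors tends to $1$. Then (1.2) can fail (Example 1).

Delahaye and Germain-Bonne [6] proved that no transformation accelerates all logarithmic sequences. The classical positive results assume an asymptotic expansion of a prescribed form. See [3] and [17] for scalar sequences, the latter including the diagonals of the extrapolation table, and [15] for vector sequences. Gradient sequences need not have this form: several unknown, incommensurable powers of $n$ can occur, together with all their products. One can also speed up degenerate problems by changing the iteration, as in [5]. We leave the iteration unchanged and make no further evaluation of $f$ or $\nabla f$.

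We propose the following extension of (1.2). For $n\ge2$ let $\rho_n=1/\log n$. Let $B_n$ be the closed ball with centre $x_n$ and radius $\rho_n/2$, and let $J_n=\{j\le n:x_j\in B_n\}$. For $x\in B_n$ put

$$\Phi_n(x)=\Big(\sqrt{|\alpha|!/\alpha!}\;\rho_n^{-|\alpha|}(x-x_n)^\alpha\Big)_{\alpha\in\mathbb N^p}\in\ell^2,$$

where $|\alpha|=\sum\alpha_i$ for a multi-index. Define

$$E_n(x)=\min_{(c_j)}\Big\{\Big\|\Phi_n(x)-\sum_{j\in J_n}c_j\Phi_n(x_j)\Big\|^2+\Big\|\sum_{j\in J_n}c_jg_j\Big\|^2\Big\},\qquad t_n\in\operatorname*{argmin}_{B_n}E_n.\tag{1.3}$$

With $(1,x)$ in place of $\Phi_n(x)$ and the indices $n,\dots,n+p$, this function vanishes exactly at $h_n'$. The use of a reproducing kernel and of duality comes from optimal recovery [11]. Kernels have been applied to Richardson extrapolation in [14].

Let $k$ be the dimension of the kernel of $\nabla^2f(x^*)$, and put

$$\gamma=\frac k{2k-1}.$$

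Under the analyticity and genericity hypothesis (H) below, we prove that

$$\|t_n-x^*\|\le\exp(-cn^\gamma)$$

for a stable fixed step (Theorem 2.1) and, under additional conditions, for the optimal step (Theorem 2.2). Thus a logarithmic sequence becomes geometrically convergent when $k=1$, and $\gamma>1/2$ in every dimension. The transformation is not given $k$ or the order of the degeneracy.

Conversely, for the fixed step there are functions with identical data whose minimizers are $\exp(-C(n\log n)^\gamma)$ apart (Theorem 2.3). We know of no earlier matching exponents for the extrapolation of logarithmic vector iterations. Section 2 contains these results and Section 3 gives examples.

**2. Convergence acceleration results.** We normalize $x^*=0$ and $f(0)=0$. Let $H=\nabla^2f(0)$ and $V=\ker H$. Write $x=(y,z)$ and $g=\nabla f=(g^V,g^\perp)$ according to $\mathbb R^p=V\oplus V^\perp$. Near $0$, the equation $g^\perp=0$ defines $z=z(y)$, and $\bar f(y)=f(y,z(y))$ is the *reduced function*. Let $\mathbb S$ be the unit sphere of $V$. Our hypothesis is the following.

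**(H)** *The function $f$ is analytic near its local minimizer $0$, and $k=\dim V\ge1$. The lowest homogeneous term $Q$ of $\bar f$ is positive on $\mathbb S$, and the critical points of $Q|_{\mathbb S}$ are nondegenerate.*

We denote the degree of $Q$ by $d+2$, so that $d\ge2$. For $k=1$, (H) holds at every strict local minimizer of an analytic function. For any $k$, the Taylor series of $\bar f$ at a minimizer starts with a nonnegative quartic form. By Sard's theorem, an open dense set of these forms satisfy the condition on $Q$.

The pair $(y,g^\perp)$ is a system of analytic coordinates. In it, $g^V=\nabla\bar f(y)+Jg^\perp$ with $J$ analytic and $J(0)=0$. Hence, near $0$,

$$\|g\|\asymp\|g^\perp\|+\|y\|^{d+1}\ge c\|x\|^{d+1},\qquad f\asymp\|g^\perp\|^2+\|y\|^{d+2}.\tag{2.1}$$

Below, $\mathcal O(r^i)$ means $r^i$ times an analytic function of all the variables, and a prime marks the next iterate.

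**2.1.** *Acceleration for a fixed step.*

THEOREM 2.1. *Assume* (H). *Let $\lambda_n=\lambda>0$ with $\lambda\|H\|<2$, and suppose that $x_n\to x^*$. Then:*

(1) *either $(x_n)$ converges at least geometrically, or $n^{1/d}(x_n-x^*)$ has a nonzero limit;*

(2) *there is $c>0$ such that $\|t_n-x^*\|\le\exp(-cn^{k/(2k-1)})$ for all large $n$.*

We need three lemmas. The first reduces (2) to a question about holomorphic functions.

LEMMA 2.1. *Assume* (H). *Let $\varepsilon_n$ be the supremum of $|\psi(0)|$ over the functions $\psi$ which are holomorphic and bounded by $1$ on the complex ball $\|x\|<\rho_n/4$ and vanish at those of $x_0,\dots,x_n$ that lie in this ball. If $n$ is large and $\|x_n\|<\rho_n/4$, then $\|t_n\|^{d+1}\le C\varepsilon_n$.*

*Proof.* Since $\rho_n\to0$, Cauchy's estimates show that each component of $\nabla f$ equals $\langle a,\Phi_n(x)\rangle$ on $B_n$, with $\|a\|\le C$. For any coefficients $c_j$ we therefore have

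$$\|\nabla f(x)\|\le\Big\|\sum c_jg_j\Big\|+C\Big\|\Phi_n(x)-\sum c_j\Phi_n(x_j)\Big\|.$$

With (2.1), this gives

$$\|t_n\|^{d+1}\le CE_n(t_n)^{1/2}\le CE_n(0)^{1/2}.\tag{2.2}$$

Now $E_n(0)^{1/2}$ is the distance from $(\Phi_n(0),0)$ to the span of the vectors $(\Phi_n(x_j),g_j)$, $j\in J_n$. It therefore equals $\langle a,\Phi_n(0)\rangle$ for some unit vector $(a,b)$ orthogonal to this span. The function $\psi=\langle a,\Phi_n\rangle+\langle b,\nabla f\rangle$ vanishes at these $x_j$, and $\psi(0)=E_n(0)^{1/2}$. Its holomorphic extension to $\|x-x_n\|<\rho_n/2$ is bounded by $\sqrt{4/3}+o(1)$. Hence $E_n(0)^{1/2}\le2\varepsilon_n$. ∎

The next lemma is the main step. Coordinates of this kind are familiar for maps tangent to the identity [7]. Steps 2 and 3 of the proof adapt the standard constructions of slow manifolds and interpolating flows [10, 12].

LEMMA 2.2. *Let $d\ge2$. Consider a real analytic map, defined near the origin in a scalar variable $r$ and vector variables $\theta,\eta$ (possibly absent), of the form*

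$$r'=r-r^{d+1}\beta,\qquad\theta'=\theta-r^d\big(Y(\theta)+\mathcal O(r)\big),\qquad\eta'=L\eta+\mathcal O(r),\tag{2.3}$$

*where $\beta$ and $L$ are analytic in $(r,\theta,\eta)$. Assume that:*

(a) *$\beta(0)>0$, and $L_0=L(0)$ has no eigenvalue of modulus $1$;*

(b) *$Y(0)=0$, and $DY(0)$ is diagonalizable over $\mathbb R$, with at most $k-1$ positive eigenvalues counted with multiplicity;*

(c) *$(r_j,\theta_j,\eta_j)$ is an orbit tending to $0$, with $r_j>0$ and $|\theta_j|\le Cr_j^\kappa$ for some $\kappa\in(0,1]$.*

*Then there is $c>0$ with the following property for all large $n$. If $\Psi$ is holomorphic and bounded by $1$ on the polydisc of radius $(\log n)^{-2}$, and vanishes at the orbit points with $n/2\le j\le n$, then $|\Psi(0)|\le\exp(-cn^\gamma)$.*

*Proof. Step 1: scaling.* We have $r_{j+1}^{-d}-r_j^{-d}\to d\beta(0)$. After linear changes of $r$ and $\theta$, we may assume that $jr_j^d\to1$ and that $DY(0)$ is diagonal. Put $\delta=\kappa/(2d)$ and

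$$w=(a,\vartheta)=(n^{1/d}r,\,n^\delta\theta),\qquad B=\operatorname{diag}(\beta(0),DY(0)).$$

For $w\in\mathbb D_{10}$ and small $\eta$,

$$w'=w+n^{-1}a^dZ(w,\eta),\qquad Z=-Bw+O(n^{-\delta}+|\eta|),\qquad Z(0,\eta)=0.$$

Moreover $\partial_\eta Z=O(1)$, $\eta'(w,0)=O(n^{-1/d})$ and $\partial_\eta\eta'=L_0+O(n^{-\delta}+|\eta|)$. By (c),

$$|w_j|\le3\big(n/(4j)\big)^{2\delta}\qquad(j\ge n/4).\tag{2.4}$$

*Step 2: elimination of $\eta$.* Starting from $\Gamma_0=0$, define

$$S_i=w'(w,\Gamma_i),\qquad R_i=\eta'(w,\Gamma_i)-\Gamma_i\circ S_i,\qquad e_i=(I-L_0)^{-1}R_i,\qquad\Gamma_{i+1}=\Gamma_i+e_i.$$

Then

$$R_{i+1}=[\eta'(w,\Gamma_{i+1})-\eta'(w,\Gamma_i)-L_0e_i]-[e_i\circ S_{i+1}-e_i]-[\Gamma_i\circ S_{i+1}-\Gamma_i\circ S_i].$$

Measure $R_i$ and $e_i$ by their suprema on $\mathbb D_{10-iA/n}$, where $A$ is a large constant. As long as $\Gamma_i$ and $e_i$ are $O(n^{-1/d})$, the first bracket is $o(1)\sup|e_i|$. Since $S_{i+1}-\mathrm{id}=O(1/n)$ and $S_{i+1}-S_i=O(|e_i|/n)$, Cauchy's estimate bounds the other two by $(C/A)\sup|e_i|$.

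Thus $\sup|R_i|$ is at least halved at each step, which also maintains the bound on $\Gamma_i$. After $\lfloor n/A\rfloor$ steps we obtain $\Gamma,S,R$ on $\mathbb D_9$ with

$$\Gamma(0)=0,\qquad\Gamma=O(n^{-1/d}),\qquad|R|\le e^{-cn}.$$

We shall use the following consequence of (a) twice. There are a norm and a number $q<1$ such that every bounded solution of $\zeta_{j+1}=L_j\zeta_j+b_j$, with all $L_j$ close enough to $L_0$, satisfies

$$\sup_{i\ge j+1}|\zeta_i|\le q\sup_{i\ge j}|\zeta_i|+C\sup_{i\ge j}|b_i|.\tag{2.5}$$

To see this, take the maximum of adapted norms on the contracting and expanding subspaces of $L_0$. Estimate the contracting part of $\zeta_i$ from $\zeta_{i-1}$, and the expanding part from $\zeta_{i+1}$.

For $j\ge n/4$, the sequence $\zeta_j=\eta_j-\Gamma(w_j)$ satisfies such a recurrence, with $L_j=L_0+o(1)$ and $b_j=R(w_j)$. Consequently,

$$|\eta_j-\Gamma(w_j)|+|w_{j+1}-S(w_j)|\le e^{-cn}\qquad(j\ge j_0:=\lceil n/3\rceil).\tag{2.6}$$

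*Step 3: passage to a flow.* Let $\varphi_X^t$ denote the flow of a vector field $X$. Define

$$X_0=S-\mathrm{id},\qquad e_i=S-\varphi^1_{X_i},\qquad X_{i+1}=X_i+e_i.$$

On $\mathbb D_8$ we have $e_0=O(n^{-2})$. Also,

$$e_{i+1}=-\int_0^1\Big([e_i\circ\varphi^t_{X_{i+1}}-e_i]+[X_i\circ\varphi^t_{X_{i+1}}-X_i\circ\varphi^t_{X_i}]\Big)\,dt.$$

As long as $X_i$ and $e_i$ are $O(1/n)$, Cauchy's and Gronwall's estimates give $\sup|e_{i+1}|\le(C/A)\sup|e_i|$ after a loss of radius $A/n$. As before, we obtain $X$ on $\mathbb D_7$ with $X=S-\mathrm{id}+O(n^{-2})$ and $|\varphi^1_X-S|\le e^{-cn}$.

The identity $\varphi_X^1-\mathrm{id}=(\int_0^1D\varphi_X^t\,dt)X$ shows inductively that each $X_i$ is $a^d$ times a holomorphic field vanishing at $0$. By the maximum principle,

$$X=n^{-1}a^dW,\qquad W(0)=0,\qquad W=-Bw+O(n^{-\delta}),$$

and the last estimate holds in $C^1(\mathbb D_6)$. All these maps are real on real points.

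The fields $X$ and $W$ differ by a change of time. Hence there is $c_1>0$ such that, for every $j\ge j_0$,

$$|w_{j+1}-\varphi_W^{\sigma_j}(w_j)|\le e^{-c_1n},\qquad\text{where}\quad\sigma_j=(1+o(1))\,r_j^d=(1+o(1))/j.\tag{2.7}$$

*Step 4: reduction to at most $k$ variables.* Write $w=(v,\tilde v)$, where $v$ collects the coordinates on which $B$ is positive. There are at most $k$ of them. Let $B_+$ be the corresponding block, and let $2\nu$ be its least eigenvalue.

For each prescribed $v(0)\in\mathbb D_5$, Perron's integral equation [4, Chapter 13] is a contraction on the curves satisfying $|w(s)|\le\frac{11}2e^{-\nu s}$. It gives the strong stable manifold of $W$ as a holomorphic graph $\tilde v=\Sigma(v)$ over $\mathbb D_5$, with $\Sigma(0)=0$ and Lipschitz constant $O(n^{-\delta})$. On this graph the flow is

$$\dot v=-B_+v+O(n^{-\delta}|v|).\tag{2.8}$$

Put $D(w)=\|\tilde v-\Sigma(v)\|$. The graph is invariant and the remaining eigenvalues of $-B$ are nonnegative. So $\dot D\ge-Cn^{-\delta}D$ along real orbits in $\mathbb D_4$. By (2.7), for every $j>j_0$,

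$$D(w_{j_0})\le j^{Cn^{-\delta}}\big(D(w_j)+Cje^{-c_1n}\big).$$

Taking $j=\lceil e^{c_1n/2}\rceil$ and using (2.4), we get $D(w_{j_0})\le e^{-cn}$.

Let $v(s)$ solve (2.8) with $v(0)=v_{j_0}$, and put $s_j=\sum_{j_0\le i<j}\sigma_i$. For $n/2\le j\le n$, the numbers $s_j$ lie in $[1/3,2]$ and are at least $1/(2n)$ apart. By Gronwall's lemma, $w_j$ is within $e^{-cn}$ of the point of the graph above $v(s_j)$.

Let $\tilde\Psi(v)$ be the value of $\Psi$ at $w=(v,\Sigma(v))$, $\eta=\Gamma(w)$. The unscaled coordinates of this point are $O(n^{-\delta})$. Thus $\tilde\Psi$ is holomorphic and bounded by $1$ on $\mathbb D_5$, and $\tilde\Psi(0)=\Psi(0)$. By (2.6) and Cauchy's estimate, $u(s)=\tilde\Psi(v(s))$ satisfies

$$|u(s_j)|\le e^{-c_2n}\qquad(n/2\le j\le n).\tag{2.9}$$

*Step 5: complex time.* By (2.8), $|v|$ decreases along every ray with $|\arg s|<\pi/2-1/\log n$. Hence $u$ is holomorphic and bounded by $1$ in this sector. Map the sector onto the unit disc by

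$$z=\frac{s^b-1}{s^b+1},\qquad b=1+O(1/\log n).$$

Keep every $A$th point in (2.9), with a new large constant $A$. This gives $m\sim n/(2A)$ points $z_i$ in a fixed compact subinterval of $(-1,1)$. They satisfy $|z_i-z_l|\ge c|i-l|/m$, with $c$ independent of $A$. On the unit disc, the Lagrange interpolant $P$ of $u$ at these points is bounded by

$$e^{-c_2n}\sum_{i=1}^m\frac{(2m/c)^{m-1}}{(i-1)!\,(m-i)!}\le C^me^{-c_2n}\le e^{-c_2n/2},$$

if $A$ is large enough. Dividing $u-P$ by a Blaschke product, we find for $0\le z<1$ that

$$|u-P|\le2\prod_i\Big|\frac{z-z_i}{1-z_iz}\Big|\le2e^{-cm(1-z)}.$$

Since $s^b\le Cs$ for $1\le s\le n$, it follows that

$$|u(s)|\le3\exp(-c_3n/s)\qquad(1\le s\le n).\tag{2.10}$$

*Step 6: elimination of the terms of low degree.* Let $M$ be a large integer, and let $U$ be composition with the time $1/M$ map of (2.8). This operator does not increase the supremum norm on $\mathbb D_5$.

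Consider $U$ on the functions vanishing at $0$, modulo those vanishing to order $M$. Its eigenvalues are $\mu_\alpha=\exp(-\langle\alpha,\tilde\nu\rangle/M)$ for $1\le|\alpha|<M$, where the $-\tilde\nu_i$ are the eigenvalues of (2.8) at $0$. As $\operatorname{Re}\tilde\nu_i\ge\nu$, we have $|\mu_\alpha|\le1$ and $|1-\mu_\alpha|\ge c|\alpha|/M$. The polynomial

$$\Pi(T)=\prod_\alpha\frac{T-\mu_\alpha}{1-\mu_\alpha}$$

has degree at most $M^k$. The sum of the moduli of its coefficients is at most

$$\prod_{l=1}^{M-1}(CM/l)^{M^{k-1}}\le e^{C_1M^k}.$$

Since $\Pi(1)=1$, the Cayley–Hamilton theorem shows that $\Pi(U)\tilde\Psi-\Psi(0)$ vanishes to order $M$. This function is bounded by $2e^{C_1M^k}$. Evaluate it at $v(s)$, where $|v(s)|\le5e^{-\nu s}$. Schwarz's lemma and (2.10) give

$$|\Psi(0)|\le e^{C_1M^k}\Big(2e^{-\nu sM}+3\exp\Big(-\frac{c_3n}{s+M^{k-1}}\Big)\Big)\qquad(1\le s\le n-M^{k-1}).$$

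Take $s=C_2M^{k-1}$, with $C_2\ge1$ and $\nu C_2\ge C_1+1$. Then take $M=\lfloor c_4n^{1/(2k-1)}\rfloor$, with $c_4^{2k-1}(C_1+1)(C_2+1)\le c_3$. The right-hand side is at most $5e^{-M^k}$, which proves the lemma. ∎

We now bring the gradient method to the form (2.3). Put

$$y=r\omega\quad(\omega\in\mathbb S),\qquad g^\perp=r^{d+1}\xi.$$

Near any point with $r=0$ we have $x=\mathcal O(r)$ and

$$\hat g:=r^{-d-1}g=(\nabla Q(\omega),\xi)+\mathcal O(r).$$

A step of size $\lambda$ gives $g'=(I-\lambda A)g$, where $A=\int_0^1\nabla^2f(x-t\lambda g)\,dt$. Writing $\nabla_{\mathbb S}$ for the gradient on the sphere, we obtain

$$\begin{aligned}r'&=r-\lambda r^{d+1}\big((d+2)Q(\omega)+\mathcal O(r)\big),\\ \omega'&=\omega-\lambda r^d\big(\nabla_{\mathbb S}Q(\omega)+\mathcal O(r)\big),\\ \xi'&=(I-\lambda H)\xi+\mathcal O(r).\end{aligned}\tag{2.11}$$

The last lemma is an instance of Łojasiewicz's length argument (cf. [1]).

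LEMMA 2.3. *Assume* (H). *Suppose that $0<r_n\to0$, that $(\xi_n)$ is bounded, and that the steps lie between two positive constants. Then $\|\omega_n-\omega_*\|\le Cr_n^\kappa$ for some critical point $\omega_*$ of $Q|_{\mathbb S}$ and some $\kappa\in(0,1]$.*

*Proof.* Put $\tau_n=\lambda_nr_n^d$ and $G_n^2=\|\nabla_{\mathbb S}Q(\omega_n)\|^2+r_n^2$. For large $n$ we have $r_n-r_{n+1}\asymp\tau_nr_n$, so $\sum\tau_n=\infty$. By (2.11), if $C_0$ is large then $P_n=Q(\omega_n)+C_0r_n^2$ satisfies

$$P_n-P_{n+1}\ge c\tau_nG_n^2.$$

Let $D_n=P_n-\lim P_j$. The critical points of $Q|_{\mathbb S}$ are finite in number and nondegenerate, so $D_n\le CG_n^2$. Hence $D_{n+1}\le(1-c\tau_n)D_n$, and $D_n\le Cr_n^{2\kappa}$ for small $\kappa$. Moreover,

$$\|\omega_{n+1}-\omega_n\|\le C\tau_nG_n\le C\big(\sqrt{D_n}-\sqrt{D_{n+1}}\big).$$

Summation gives the limit and the rate. The limit is critical because $\sum\tau_nG_n^2<\infty$. ∎

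*Proof of Theorem 2.1.* Since $\lambda\|H\|<2$, there is $q<1$ such that

$$\|g_{n+1}^\perp\|\le q\|g_n^\perp\|+o(r_n^{d+1}).$$

Suppose first that $\|g_n^\perp\|\ge r_n^{d+1}$ for all large $n$. Then $g_n^\perp$, and hence $x_n$, tends to $0$ geometrically. Schwarz's lemma gives $\varepsilon_n\le C\|x_n\|/\rho_n$, and (2) follows from Lemma 2.1.

Otherwise $\|\xi_n\|<1$ at arbitrarily late indices. By (2.11) this inequality then persists, $r_n$ stays positive, and $\xi_n\to0$. Apply Lemma 2.3. Let $\theta$ be an analytic chart of $\mathbb S$ centred at $\omega_*$, and let $\eta=\xi$.

Now (2.11) has the form (2.3). Here $L_0$ is the restriction of $I-\lambda H$ to $V^\perp$, and $DY(0)$ is similar to $\lambda$ times the Hessian of $Q|_{\mathbb S}$, a symmetric matrix of order $k-1$. So (a)–(c) hold. Assertion (1) follows because $nr_n^d$ has a positive limit and $x_n/r_n\to(\omega_*,0)$.

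Finally, $x$ is an analytic function of $(r,\theta,\eta)$ vanishing at $0$. For large $n$ it maps the polydisc of radius $(\log n)^{-2}$ into the ball of radius $\rho_n/4$. Lemma 2.2 gives $\varepsilon_n\le\exp(-cn^\gamma)$, and Lemma 2.1 gives (2). ∎

Solving the least squares problem in (1.3) leads to the following algorithm.

**Algorithm 1**

a. Compute $x_j$ and $g_j$ for $j\le n$, and determine $J_n$.

b. Put $K(x,\bar x)=(1-\rho_n^{-2}\langle x-x_n,\bar x-x_n\rangle)^{-1}$. Form the matrix $\mathbf M=(K(x_i,x_j)+\langle g_i,g_j\rangle)_{i,j\in J_n}$ and the vector $\mathbf b(x)=(K(x,x_j))_{j\in J_n}$.

c. Return a minimizer $t_n$ over $B_n$ of $K(x,x)-\mathbf b(x)^T\mathbf M^{-1}\mathbf b(x)$.

REMARKS 2.1. (1) The iterates are distinct, so $\mathbf M$ is positive definite. No independence of the gradients is required.

(2) Our results assume exact arithmetic, and step c is the global minimization of a rational function. We make no claim about its cost or its stability under rounding.

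**2.2.** *Acceleration for the optimal step.* For the method considered in [16], the iteration map is in general not differentiable at $x^*$. We show that, in the slow case, two consecutive steps still have the form (2.3).

THEOREM 2.2. *Assume* (H), *and suppose that the positive eigenvalues of $H$ are simple. Let $x_n\to x^*$ be generated with the optimal step. Suppose that $(\lambda_n)$ is bounded and nonresonant, in the sense that*

$$(1-\lambda_n\mu)(1-\lambda_{n+1}\mu)\not\to-1\qquad\text{for each eigenvalue $\mu$ of $H$}.\tag{2.12}$$

*Then both conclusions of Theorem* 2.1 *hold.*

*Proof.* Geometric convergence is handled as in Theorem 2.1, so we exclude it.

*Step 1: the limiting directions.* Comparison with a small fixed step gives $f(x_n)-f(x_{n+1})\ge c\|g_n\|^2$. By (2.1), $f^{(d+1)/(d+2)}\le C\|g\|$. Thus

$$\|g_n\|\le C\big(f(x_n)^{1/(d+2)}-f(x_{n+1})^{1/(d+2)}\big),$$

and $\sum\|g_n\|<\infty$. Let $A_n$ be the mean of $\nabla^2f$ on $[x_n,x_{n+1}]$. Since the steps are bounded, $\sum\|A_{n+1}-A_n\|<\infty$.

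We adapt Akaike's monotonicity argument [2]. Put

$$u_n=g_n/\|g_n\|,\qquad a_n=1/\lambda_n,\qquad b_n=a_n\|g_{n+1}\|/\|g_n\|.$$

Then $b_nu_{n+1}=(a_nI-A_n)u_n$ and $u_{n+1}\perp u_n$. Hence $a_n=\langle A_nu_n,u_n\rangle$, and

$$b_{n+1}\langle u_{n+2},u_n\rangle=-\langle A_{n+1}u_{n+1},u_n\rangle=b_n+O(\|A_{n+1}-A_n\|).$$

The bounded sequence $(b_n)$ is therefore increasing up to summable errors, and it has a limit $b$. If $b=0$, then $\|g_{n+1}\|/\|g_n\|\to0$, which we have excluded. So $b>0$ and $u_{n+2}-u_n\to0$.

Every limit point $(u,a,a')$ of $(u_{2n},a_{2n},a_{2n+1})$ satisfies

$$(H-a'I)(H-aI)u=b^2u,\qquad a=\langle Hu,u\rangle,\qquad\|(H-aI)u\|=b.$$

Thus $u$ has nonzero components in exactly two eigenspaces of $H$. Their eigenvalues $\mu_0<\mu_1$ satisfy

$$a+a'=\mu_0+\mu_1,\qquad aa'=b^2+\mu_0\mu_1.$$

This leaves finitely many possibilities for $\mu_0,\mu_1,a,a'$ and the norms of the two components. The limit set of $(u_{2n})$ is connected, so only one possibility occurs. The limit points $(aI-H)u/b$ of $(u_{2n+1})$ involve the same two eigenspaces. Since $\|g_{n+2}\|/\|g_n\|\to b^2/(aa')$ and the convergence is not geometric, $\mu_0=0$.

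It follows that $\|g_n^V\|\asymp\|g_n\|$. As $g_n^V=\nabla\bar f(y_n)+o(\|g_n\|)$, we get $\|g_n\|\asymp r_n^{d+1}$, and Lemma 2.3 applies. Since $\mu_1$ is simple, each of $(\xi_{2n})$ and $(\xi_{2n+1})$ converges to a nonzero eigenvector for $\mu_1$.

*Step 2: the normal form.* Near each of the two limit points of $(r_n,\omega_n,\xi_n)$, the equation $\lambda\langle A\hat g,\hat g\rangle=\|\hat g\|^2$ determines the step as an analytic function, by the implicit function theorem.

Choose an analytic orthonormal frame adapted to three spectral subspaces of $\nabla^2f(x)$: those for the eigenvalues near $0$, the eigenvalue near $\mu_1$, and the remaining eigenvalues. Let $(G_0,G_1,G_2)$ be the components of $\hat g$ in this frame, and let $H_2$ be the third block of $H$. Put

$$\chi=G_1/\|G_0\|,\qquad\zeta=G_2/\|G_0\|.$$

At $r=0$ we have $G_0=\nabla Q(\omega)\ne0$ and $(G_1,G_2)=\xi$. So $(r,\omega,\chi,\zeta)$ are analytic coordinates, and $\chi\ne0$, $\zeta=0$ at both limit points.

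In the coordinates $(y,g^\perp)$ we have $\nabla^2f\cdot\partial_yx=\partial_yg=\mathcal O(r^d)$, and the columns of $\partial_yx$ span $V$ at $0$. Projecting on the first spectral subspace shows that the first block of $\nabla^2f(x)$ is $\mathcal O(r^d)$.

Since $x'-x=\mathcal O(r^{d+1})$, both $A-\nabla^2f(x)$ and the change of the frame in one step are $\mathcal O(r^{d+1})$. The direction of $G_0$ therefore changes by $\mathcal O(r^d)$, and the cosine of this change is $1+\mathcal O(r^{2d})$. The relations $g'=(I-\lambda A)g$ and $\langle g,g'\rangle=0$ now give

$$\zeta'=(I-\lambda H_2+\mathcal O(r))\zeta+\mathcal O(r^{d+1}),\qquad1+\chi\chi'+\langle\zeta,\zeta'\rangle=\mathcal O(r^{d+1}).$$

Over two steps, the limiting matrix acting on $\zeta$ is $L_0=(I-H_2/a')(I-H_2/a)$. Its eigenvalues are $1+\mu(\mu-\mu_1)/b^2$, where $\mu\ne0,\mu_1$ is an eigenvalue of $H$. They differ from $1$, and by (2.12) they differ from $-1$. As $r_{n+1}/r_n\to1$, inequality (2.5) gives $\zeta_n=O(r_n^{d+1})$.

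Substitute $\zeta=r^d\eta$. Then $\eta_n\to0$, and

$$\chi'=-\frac1\chi+\mathcal O(r^{d+1}),\qquad\eta'=(I-\lambda H_2)\eta+\mathcal O(r),\qquad\lambda=\frac{1+\chi^{-2}}{\mu_1}+\mathcal O(r).\tag{2.13}$$

Two steps change $\chi$ by $\mathcal O(r^{d+1})$. Hence $\chi_{2n}-\chi_*=O(r_{2n})$, where $\chi_*=\lim\chi_{2n}$.

Let $\theta$ consist of a chart of $\mathbb S$ centred at $\omega_*$ together with $\chi-\chi_*$. By (2.11) and (2.13), the two-step map has the form (2.3), with

$$Y=\big(\mu_1^{-1}(\chi+\chi^{-1})^2\,\nabla_{\mathbb S}Q(\omega),\ 0\big).$$

The matrix $DY(0)$ is block diagonal. One block is similar to a positive multiple of the Hessian of $Q|_{\mathbb S}$, and the other is zero. Thus (a)–(c) hold for the even iterates. We conclude as in Theorem 2.1, applying Lemma 2.2 with $\lfloor n/2\rfloor$ in place of $n$. ∎

REMARKS 2.2. (1) If $p=2$ and $k=1$, then $u_{n+2}=\pm u_n$. The conditions on the steps hold for every convergent run in which $g_0$ is not an eigenvector of $H$.

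(2) Let $f$ be convex and satisfy (H), with $H\ne0$ and simple positive eigenvalues. Then the conditions hold on a nonempty open set of starting points. Indeed, take for $\mu_1$ the largest eigenvalue, and start with $r$, $\eta$ and $\chi^2-1$ small. Formulas (2.11) and (2.13) hold uniformly in $\omega$, and $\|I-\lambda H_2\|<1$. So $\eta$ stays small, and the total change of $\big|\log|\chi|\big|$ is $O(r_0)$. We do not claim that the conditions hold for almost every starting point when $p\ge3$.

**2.3.** *Optimality of the exponent.* We now show that the data do not determine the minimizer much more accurately. Let $\mathcal B$ be the ball $\|x\|\le1/2$.

THEOREM 2.3. *Let $1\le k\le p$. There are a convex analytic function $f$ on $\mathbb R^p$, satisfying* (H) *at $0$ with this $k$, and a point $x_0\in\mathcal B$ with the following property. For every large $n$ there is a function $f_n$ such that:*

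(1) *$f_n-f$ is a polynomial, and $f_n-f\to0$ uniformly on $\mathbb D_1$;*

(2) *$f_n$ is convex on $\mathcal B$ and satisfies* (H) *at its minimizer $x_n^*$ in $\mathcal B$, with the same $H$ and $Q$ as $f$;*

(3) *the runs for $f$ and $f_n$ from $x_0$ with step $1$ converge to $0$ and $x_n^*$, and have the same iterates, function values and gradients up to index $n$;*

(4) *$\|x_n^*\|\ge\exp(-C(n\log n)^{k/(2k-1)})$.*

*Consequently, any estimate computed from these data has error at least $\|x_n^*\|/2$ for one of $f$ and $f_n$.*

It suffices to treat $p=k$, since we may add $\frac12\|z\|^2$ to all the functions and start at $z=0$. Put $\nu_i=2^{(i-1)/k}$ for $1\le i\le k$, and define

$$f(y)=\max_{\sigma\in\mathbb R}\Big\{\frac12\sum_{i=1}^k(1-e^{-\nu_i\sigma})y_i^2-\frac{\sigma^2}2\Big\}.\tag{2.14}$$

The expression in braces is strictly concave in $\sigma$. Its maximizer $\sigma(y)\ge0$ is the analytic solution of $2\sigma=\sum\nu_ie^{-\nu_i\sigma}y_i^2$. With $b_i=\nu_ie^{-\nu_i\sigma}y_i$, we find

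$$\partial_if=(1-e^{-\nu_i\sigma})y_i,\qquad\nabla^2f=\operatorname{diag}(1-e^{-\nu_i\sigma})+\frac{bb^T}{1+\frac12\sum\nu_i^2e^{-\nu_i\sigma}y_i^2}.$$

Thus $f$ is convex and, on a neighbourhood of $\mathcal B$,

$$c\|y\|^2I\preceq\nabla^2f(y)\preceq\tfrac32I.\tag{2.15}$$

Moreover $H=0$ and $Q=\frac18(\sum\nu_iy_i^2)^2$. The $\nu_i$ are distinct, so (H) holds.

The point of (2.14) is that a gradient step of size $1$ multiplies $y_i$ by $e^{-\nu_i\sigma}$. Start from $x_0=(e^{-\nu_is_0})_i$ with $s_0=k+1$. Then $\|x_0\|<1/4$, and the orbit lies exactly on a monomial curve:

$$x_j=(e^{-\nu_1s_j},\dots,e^{-\nu_ks_j}),\qquad s_{j+1}=s_j+\sigma(x_j).\tag{2.16}$$

Since $\sigma(x_j)\asymp e^{-2s_j}$, we have $s_j=\frac12\log j+O(1)$.

LEMMA 2.4. *For large $n$ there is a real polynomial $\phi$, bounded by $2$ on $\mathbb D_1$, which vanishes at $x_0,\dots,x_n$ and satisfies $\phi(0)\ge\exp(-C(n\log n)^\gamma)$.*

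*Proof.* Put $S=\sum_{j\le n}s_j\asymp n\log n$. For $k=1$, take $\phi(y)=\prod_{j\le n}(x_j-y)/2$. Assume now that $k\ge2$, and let

$$\Lambda=\{\langle\alpha,\nu\rangle:\alpha\in\mathbb N^k,\ \alpha\ne0\}.$$

*Step 1: for large $M$, every interval of length $C_0M^{1-k}$ in $[M,\infty)$ meets $\Lambda$.* For each $i\ge0$, Dirichlet's theorem gives $\beta_i\in\mathbb Z^k$ with $\|\beta_i\|\le C2^i$ and $0<\langle\beta_i,\nu\rangle\le2^{i(1-k)}$. This number is a nonzero algebraic integer in $\mathbb Q(2^{1/k})$, and its other $k-1$ conjugates are $O(2^i)$. Hence it is at least $c2^{i(1-k)}$.

The greedy expansion of any $t\in[0,1]$ in these numbers therefore has bounded digits. Stopping at $i=I$, we approximate $t$ within $2^{I(1-k)}$ by $\langle\beta,\nu\rangle$, where $\beta\in\mathbb Z^k$ and $\|\beta\|\le C'2^I$.

Given $\lambda\ge M$, choose $2^I$ comparable to a sufficiently small multiple of $M$. As $\nu_1=1$, there is $\alpha_0\in\mathbb N^k$, with all entries larger than $C'2^I$, such that $t=\lambda-\langle\alpha_0,\nu\rangle\in[0,1]$. The multi-index $\alpha_0+\beta$ proves the claim.

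*Step 2: an inequality for exponential sums.* Let

$$F(\lambda)=\sum_{j\le n}c_je^{-s_j\lambda},\qquad m=\sup_{\lambda\ge0}|F(\lambda)|.$$

Put $M=AS^{1/(2k-1)}$ and $N=\lceil15\sqrt{SM}\,\rceil$. Choose the constant $A$ so large that $M^k\ge2C_0N$. Then $N\asymp S^\gamma$. We claim that

$$m\le2(8e)^N\sup_\Lambda|F|.\tag{2.17}$$

We first bound $F$ in the complex plane by a Blaschke product argument, in the manner of Newman [13]. Fix $\lambda\ge0$. The Laplace transform $\hat F$ of $F(\lambda+\cdot)$ is rational, with at most simple poles at the $-s_j$. It is bounded by $m$ for $\operatorname{Re}\zeta\ge1$. The function

$$\hat F(\zeta)\prod_{j\le n}\frac{\zeta+s_j}{\zeta-s_j-2}$$

is holomorphic for $\operatorname{Re}\zeta\le1$, and the maximum principle bounds it there by $m$.

Put $T=\sqrt{S/M}$. For large $n$ we have $T\ge2s_n$, because $k\ge2$. Using $s_j\ge1$, we get $|\hat F|\le me^{8S/T}$ on the circle $|\zeta|=T$. Laplace inversion on this circle gives

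$$|F(\lambda+z)|\le mTe^{8S/T+T|z|}\le me^{29\sqrt{SM}}\qquad(|z|\le20M).$$

Divide $[\lambda+M,\lambda+2M]$ into $2N$ equal intervals. By Step 1 we can choose a point of $\Lambda$ in every second interval. Interpolate $F$ at these $N$ points. At $\lambda$, the sum of the moduli of the Lagrange basis polynomials is at most

$$\sum_{i=1}^N\frac{(4N)^{N-1}}{(i-1)!\,(N-i)!}\le(8e)^N.$$

Hermite's formula on the circle of radius $20M$ about $\lambda$ bounds the remainder by $9^{-N}me^{29\sqrt{SM}}\le m/2$. Hence

$$|F(\lambda)|\le(8e)^N\sup_\Lambda|F|+m/2.$$

Taking the supremum over $\lambda\ge0$ proves (2.17).

*Step 3: duality.* Let $\epsilon=\frac12(8e)^{-N}$. By (2.16) and (2.17), for all real $c_j$,

$$\epsilon\Big|\sum_jc_j\Big|\le\sup_{\alpha\ne0}\Big|\sum_jc_jx_j^\alpha\Big|.$$

The vectors $\pm(x_j^\alpha)_{j\le n}$ with $\alpha\ne0$, together with $0$, form a compact subset of $\mathbb R^{n+1}$. By the separation theorem, its convex hull contains $(\epsilon,\dots,\epsilon)$. So there is a polynomial $q$, bounded by $1$ on $\mathbb D_1$, with $q(0)=0$ and $q(x_j)=\epsilon$ for all $j\le n$. Take $\phi=\epsilon-q$. ∎

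*Proof of Theorem 2.3.* Multiplying $\phi$ by a constant at most $1$, we may assume that $\phi(0)=\epsilon:=\exp(-C(n\log n)^\gamma)$. Put $x_n^*=(\epsilon^7,0,\dots,0)$. By Cauchy's estimates, $\phi(x_n^*)\ge\epsilon/2$, and the derivatives of $\phi^{-2}$ of order at most $4$ at $x_n^*$ are $O(\epsilon^{-6})$.

Let $P$ be the Taylor polynomial of degree $4$ at $x_n^*$ of

$$\frac{f(x-x_n^*)-f(x)}{\phi(x)^2}.$$

The numerator and its derivatives up to this order are $O(\epsilon^7)$, so the coefficients of $P$ are $O(\epsilon)$. Define

$$f_n=f+\phi^2P.$$

Assertions (1) and (4) hold. The values and gradients of $f_n$ and $f$ agree at $x_0,\dots,x_n$, so the two runs agree up to that index.

The difference $f_n-f(\cdot-x_n^*)$ is $O(\epsilon)$ in $C^5(\mathcal B)$ and vanishes to order $5$ at $x_n^*$. Its Hessian is therefore $O(\epsilon\|x-x_n^*\|^3)$. By (2.15), for large $n$,

$$c\|x-x_n^*\|^2I\preceq\nabla^2f_n(x)\preceq\tfrac74I\qquad(x\in\mathcal B).$$

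This and the agreement of the Taylor polynomials give (2). These bounds also show that each gradient step strictly decreases the distance to $x_n^*$. The run for $f_n$ therefore stays in $\mathcal B$ and converges to $x_n^*$, which completes (3). ∎

REMARKS 2.3. (1) Theorems 2.1 and 2.3 bound the same worst-case error. Inequality (2.2) uses only the data, a bound for the gradient on a fixed complex neighbourhood, and the inequality $\|\nabla f(x)\|\ge c\|x-x^*\|^{d+1}$. So $t_n$ is within $\exp(-cn^\gamma)$ of the minimizer of every function with the same data that obeys such bounds with fixed constants. The functions $f_n$ do. For the run (2.16), the least worst-case error over such a class is therefore

$$\exp\big(-n^{k/(2k-1)+o(1)}\big).$$

In this sense, geometric convergence can be guaranteed for $k=1$ and for no larger $k$.

(2) The function $f_n$ depends on $n$, and a factor $(\log n)^\gamma$ separates the exponents in the two bounds. We have not proved a lower bound for the optimal step.

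**3. Examples.** The following comparisons are exact calculations.

EXAMPLE 1. Let $f(y,z)=\frac14y^4+\frac12z^2$, and use the optimal step from $(1/2,1/8)$. Orthogonality of consecutive gradients gives

$$z_n=(-1)^ny_n^3,\qquad y_{n+1}+y_{n+1}^3=y_n-y_n^3.$$

Hence $y_n\sim1/(2\sqrt n)$ and $\lambda_n\to2$. The Gram determinant of [16] equals $1$. In (1.2) the middle coefficient vanishes, and

$$h_n'=\Big(\frac{y_ny_{n+2}(y_n+y_{n+2})}{y_n^2+y_ny_{n+2}+y_{n+2}^2},\ 0\Big).$$

Theorem 2.2 applies with $k=1$. Table 1 compares the errors.

TABLE 1

| $x_n$ | $h_n'$ | $t_n$ |
|---|---|---|
| $\sim1/(2\sqrt n)$ | $\sim1/(3\sqrt n)$ | $\le e^{-cn}$ |

EXAMPLE 2. Let

$$f(y,z)=y_1^4+\dots+y_k^4+\tfrac12\|z\|^2+R(y,z),$$

where $R$ is any analytic function vanishing to order $5$ at $0$. Here $Q=\sum y_i^4$. At a critical point of $Q|_{\mathbb S}$ with $m$ nonzero coordinates, each eigenvalue of the Hessian is $8/m$ or $-4/m$. So (H) holds.

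Take a fixed step in $(0,2)$ and any run that converges to $0$, but not geometrically. Then $\|x_n\|\asymp n^{-1/2}$. For large $n$, the error of $t_n$ is at most $e^{-cn}$, $e^{-cn^{2/3}}$ and $e^{-cn^{3/5}}$ when $k=1,2,3$ respectively.
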